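\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\title{When One Extreme Rebel Leads to Period Four or Six:\\ Opinion Cycles in an Undirected DeGroot Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the DeGroot model on a connected undirected weighted network in which exactly one player is an extreme rebel: she moves to opinion 1 when her neighbors' average is below 0.5, and to opinion 0 when it is above. The other players are conformists who put weight $\lambda\in[0,1)$ on their own opinions. We prove that if $\lambda\ge 1/2$, or if the rebel lies on no triangle, then from every initial state the opinions approach a cycle of length four or six, whatever the size of the network. For $\lambda>0$ this condition is exact: if $0<\lambda<1/2$ and the rebel lies on a triangle, then suitable edge weights produce arbitrarily long stable cycles. We also prove that the time average of every player's opinion tends to 0.5 if $\lambda\ge1/4$ or the rebel lies on no triangle. The conclusions on periods and on averages can both fail on directed networks, and with two extreme rebels.
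\end{abstract}

\section{Introduction}

In the learning model of DeGroot (1974), players repeatedly average the opinions of their neighbors, and under mild conditions they reach a consensus (Golub and Jackson, 2010). Cao et al.\ (2012) add {\it rebels}, who move toward one minus their neighbors' average. They find that, apart from special networks, a single rebel drives every opinion in a strongly connected society to 0.5. They call this outcome the doctrine of the mean.

Their paper closes by suggesting a different kind of rebel, who jumps to the end of $[0,1]$ opposite to her neighbors. We call her an {\it extreme rebel}. A society with one such player cannot come to rest, because whenever she stays at one end the conformists follow and drive her to the other. We therefore ask which cycles she can create, and whether the doctrine of the mean survives as a statement about time averages. We have not found these questions treated in the literature.

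One might expect large networks to support long cycles, since the rebel's past opinions return to her along paths of all lengths. On a connected undirected network, where the conformists have confidence level $\lambda$, the answer is as follows.
\begin{itemize}
\item If $\lambda\ge1/2$, the rebel eventually repeats either $0,0,1,1$ or $0,0,0,1,1,1$ (Theorem 2).
\item If $\lambda\le1/2$ and she lies on no triangle, she eventually repeats $0,0,1,1$ (Theorem 3).
\item If $0<\lambda<1/2$ and she lies on a triangle, then each of the periods $14,22,30,\ldots$ occurs for suitable weights on the same graph (Theorem 4).
\end{itemize}
In the first two cases, and on every such network when $\lambda\ge1/4$ (Theorem 1), each player's average opinion over $T$ rounds is $0.5+O(1/T)$.

Two threads of earlier work are close to ours. The first is the period-two theorem for threshold networks with symmetric influences (Goles and Olivos, 1980; Poljak and S\r{u}ra, 1983). It covers an undirected society made up entirely of extreme rebels, with a fixed choice at ties. It does not cover ours, because the two influences along an edge between a rebel and a conformist have opposite signs. Our proof of Theorem 3 borrows from this thread the idea of summing the updating inequalities over time.

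The second thread studies a single threshold unit with memory, either as a neuron (Caianiello, 1961; Nagumo and Sato, 1972) or as a relay feedback system. Our model takes this form once the conformists are eliminated. The closest result we know is due to Tong et al.\ (2025). For strictly decreasing memory weights, they show that a periodic solution with one peak per period has equally many positive and negative terms, and they bound its period. Our convergence theorems concern every trajectory, with no assumption of periodicity or shape. In Theorems 1 and 3 the memory weights also need not decrease. For other forms of opposition, see Altafini (2013) and Eger (2016) on antagonistic links, and Weisbuch (2015) on anti-conformists under bounded confidence.

Section 2 sets up the model and reduces it to a scalar recurrence. Section 3 proves the theorems and gives counterexamples outside their hypotheses. Section 4 states what remains open.

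\section{Model Description and Preliminaries}

The players are $0,1,\ldots,n$, where $n\ge1$. They are the nodes of a connected simple graph $G$. Each edge has a weight $w_{jk}=w_{kj}>0$, and $w_{jk}=0$ for all other pairs. The learning topology is the stochastic matrix $A_{jk}=w_{jk}/w_j$, where $w_j=\sum_kw_{jk}$. Player $j$ holds an opinion $x_j(t)\in[0,1]$ at time $t$.

Players $1,\ldots,n$ are conformists with confidence level $\lambda\in[0,1)$:
\[
x_j(t+1)=\lambda x_j(t)+(1-\lambda)\sum_kA_{jk}x_k(t).
\]
Player 0 is an extreme rebel:
\[
x_0(t+1)=\begin{cases}1&\text{if }\sum_kA_{0k}x_k(t)<1/2,\\ 0&\text{if }\sum_kA_{0k}x_k(t)>1/2.\end{cases}
\]
At a tie she chooses 0 or 1 in any way she likes. After discarding the first round we may assume $x_0(0)\in\{0,1\}$. We call this the {\it undirected model with one extreme rebel}.

\medskip\noindent{\bf Definition 1.} {\it A trajectory settles into the 4-cycle if $x_0(t)$ eventually repeats $0,0,1,1$, and into the 6-cycle if it eventually repeats $0,0,0,1,1,1$. It obeys the doctrine of the mean on average if, for every player $j$, the sums $\sum_{t<T}(x_j(t)-1/2)$ are bounded in $T$.}

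\medskip
It is convenient to center the opinions. Put $u(t)=2x_0(t)-1\in\{-1,1\}$ and $z(t)=(2x_j(t)-1)_{j=1}^n$. Let $A'$ be $A$ without row and column 0, and define
\[
Q=\lambda I+(1-\lambda)A',\qquad \alpha_j=A_{0j},\qquad \beta_j=(1-\lambda)A_{j0}\qquad(1\le j\le n).
\]
The updating rules become
\begin{equation}
z(t+1)=Qz(t)+\beta u(t),\qquad u(t+1)\,\alpha^\top z(t)\le0.\label{dyn}
\end{equation}
They are unchanged when $(u,z)$ is replaced by $(-u,-z)$. Define the {\it memory weights} $m_k=\alpha^\top Q^k\beta$ for $k\ge0$.

\medskip\noindent{\bf Lemma 1.} {\it All eigenvalues of $Q$ lie in $(2\lambda-1,1)$. There is a nonempty list of eigenvalues $\theta_i$, with weights $\mu_i>0$, such that $m_k=\sum_i\mu_i\theta_i^k$ for all $k\ge0$. Moreover $m_1\ge\lambda m_0$, with equality if the rebel lies on no triangle.}

\medskip\noindent{\bf Proof.} The matrix $A'$ is self-adjoint for the inner product $\langle y,z\rangle=\sum_jw_jy_jz_j$. It is a proper principal submatrix of an irreducible stochastic matrix, so its spectral radius is less than 1 by Perron--Frobenius theory (Meyer, 2000, Chapter 8). This locates the eigenvalues of $Q$. Since $\beta\ne0$ and
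\[
m_k=\frac{\langle\beta,Q^k\beta\rangle}{(1-\lambda)w_0},
\]
the spectral theorem gives the representation. Finally $m_1=\lambda m_0+(1-\lambda)\alpha^\top A'\beta$. The last term is nonnegative, and it vanishes when no two neighbors of the rebel are adjacent. $\Box$

\medskip
Throughout the paper we write
\[
\nu_i=\frac{\mu_i}{1+\theta_i^2},\qquad c_k=\sum_i\nu_i\theta_i^k,\qquad\text{so that}\qquad m_k=c_k+c_{k+2}.
\]
In the 4-cycle we have $u(t)=-u(t-2)$. Our proofs follow the times at which this relation fails.

\medskip\noindent{\bf Definition 2.} {\it For $u:\mathbb Z\to\{-1,1\}$, put $d(t)=(u(t)+u(t-2))/2$. A time $t$ with $d(t)\ne0$ is a defect, and $d(t)=u(t)=u(t-2)$ is its sign. The defect is long if $u(t-1)=d(t)$, and short otherwise.}

\medskip\noindent{\bf Lemma 2.} {\it For $u:\mathbb Z\to\{-1,1\}$, let $F(t)=\sum_{k\ge0}m_ku(t-2-k)$ and $H(t)=\sum_{k\ge1}c_kd(t-k)$. Then}
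\begin{equation}
F(t)=c_0u(t-2)-c_1u(t-1)+2H(t).\label{id}
\end{equation}

\noindent{\bf Proof.} Since $m_k=c_k+c_{k+2}$, we have $F(t)=\sum_{k\ge0}c_ku(t-2-k)+\sum_{k\ge2}c_ku(t-k)$. Add and subtract $c_1u(t-1)$, and combine the terms with equal $k\ge1$. $\Box$

\medskip
Given a trajectory, we extend $u$ to negative times by $u(t)=-u(t+2)$, so that $d(t)=0$ for $t\le1$. Solving (\ref{dyn}) shows that $\alpha^\top z(t-1)-F(t)$ tends to zero geometrically. Hence
\begin{equation}
u(t)F(t)\le\varepsilon(t)\quad(t\ge1),\qquad\text{where }\varepsilon(t)\ge0\text{ and }\sum_t\varepsilon(t)<\infty.\label{rule}
\end{equation}
By (\ref{id}), every defect $t$ of the trajectory satisfies
\begin{equation}
c_0+2d(t)H(t)\le\begin{cases}\phantom{-}c_1+\varepsilon(t)&\text{if $t$ is long},\\ -c_1+\varepsilon(t)&\text{if $t$ is short}.\end{cases}\label{def}
\end{equation}

The last lemma passes from the rebel back to the whole society. We call a periodic trajectory a {\it stable cycle} if it has no ties and attracts every trajectory that starts with the same $u(0)$ and a sufficiently close $z(0)$.

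\medskip\noindent{\bf Lemma 3.} {\it (i) If a trajectory has $u(t+\ell)=-u(t)$ for some $\ell\ge1$ and all large $t$, then it converges geometrically to a sequence of period $2\ell$, and it obeys the doctrine of the mean on average.

(ii) If $u:\mathbb Z\to\{-1,1\}$ is periodic and $u(t)F(t)<0$ for all $t$, then $u$ is the rebel's sequence in a stable cycle.}

\medskip\noindent{\bf Proof.} For a periodic sign sequence $u^*$, put $z^*(t)=\sum_{k\ge0}Q^k\beta u^*(t-1-k)$. This solves the first relation in (\ref{dyn}). It lies in $[-1,1]^n$, because $Q$ and $\beta$ are nonnegative and $Q{\bf1}+\beta={\bf1}$. As long as $u=u^*$, the difference $z-z^*$ is multiplied by $Q$ in each round.

For (i), let $u^*$ be the periodic sequence that eventually agrees with $u$, and note that $z^*(t+\ell)=-z^*(t)$. For (ii), take $u^*=u$. Then $\alpha^\top z^*(t-1)=F(t)$, so the inequality in (\ref{dyn}) holds strictly. Since $\|Q\|_\infty\le1$ and $Q^t\to0$, a small change in $z(0)$ never changes the rebel's choice, and it dies out. $\Box$

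\section{Main Results}

We begin with conformists whose confidence is not too low, where the shape of the network is unrestricted. We then turn to low confidence, where triangles matter.

\subsection{The case of confident conformists}

Let $D(t)=\sum_{s\le t}d(s)$. This integer sequence moves by at most 1 in each round, and it differs from $\sum_{s=0}^tu(s)$ by at most 2. For every absolutely summable sequence $(b_k)$, summation by parts gives
\begin{equation}
\sum_{k\ge1}b_kd(t-k)=\sum_{k\ge1}(b_k-b_{k+1})\big(D(t-1)-D(t-1-k)\big).\label{abel}
\end{equation}

\medskip\noindent{\bf Theorem 1.} {\it In the undirected model with one extreme rebel, suppose $\lambda\ge1/4$. Then along every trajectory $D$ is bounded, and the doctrine of the mean holds on average.}

\medskip\noindent{\bf Proof.} Suppose $D$ is unbounded. By symmetry we may assume it is unbounded above. Then there are arbitrarily large $t$ with $D(t)>D(s)$ for all $s<t$. At such a time $u(t)=u(t-2)=1$, and $D(t-1)\ge D(s)$ for all $s<t$. Write
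\[
F(t)=\sum_i\mu_iF_i(t),\qquad F_i(t)=\sum_{k\ge0}\theta_i^ku(t-2-k).
\]
If $\theta_i<0$, then $|\theta_i|<1/2$ by Lemma 1, and so
\[
F_i(t)\ge1-\frac{|\theta_i|}{1-|\theta_i|}>0.
\]
If $\theta_i\ge0$, the computation of Lemma 2 and (\ref{abel}) give
\[
(1+\theta_i^2)F_i(t)=1-\theta_iu(t-1)+2\sum_{k\ge1}\theta_i^kd(t-k)\ge1-\theta_i>0.
\]
Thus $u(t)F(t)$ exceeds a positive constant at arbitrarily large times, contrary to (\ref{rule}).

So $D$ is bounded, and so are the partial sums of $u$. Summing (\ref{dyn}) gives
\[
(I-Q)\sum_{t<T}z(t)=z(0)-z(T)+\beta\sum_{t<T}u(t).
\]
Since $I-Q$ is invertible, the partial sums of $z$ are bounded too. $\Box$

\medskip\noindent{\bf Theorem 2.} {\it In the undirected model with one extreme rebel, suppose $\lambda\ge1/2$. Then every trajectory settles into the 4-cycle or the 6-cycle.}

\medskip\noindent{\bf Proof.} All $\theta_i$ lie in $(0,1)$. Hence both $c_k$ and $a_k=c_k-c_{k+1}$ are positive, strictly decreasing and summable. Put $\tau=(c_0-c_1)/2>0$. By (\ref{def}),
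\begin{equation}
d(t)H(t)\le-\tau+o(1)\qquad\text{at defects }t\to\infty.\label{margin}
\end{equation}
If there are finitely many defects, the trajectory settles into the 4-cycle. Assume there are infinitely many.

\smallskip{\it Step 1: the signs of the defects eventually alternate.} By Theorem 1, $D$ is bounded. It suffices to show that $\limsup D-\liminf D\le1$. If not, there is an integer $K$ such that $W=D-K$ is positive infinitely often and negative infinitely often. Put $S(t)=\sum_{s=0}^tW(s)$, with $S(t)=0$ for $t<0$. By symmetry we may assume that $S$ is either unbounded above or bounded.

In both cases there are a fixed $r_0$ and arbitrarily large $s$ such that
\[
W(s)>0\qquad\text{and}\qquad S(s)\ge S(r)\quad\text{for }r_0\le r\le s.
\]
In the first case, take the times at which $S$ reaches a new maximum. In the second case, the integer sequence $S$ eventually stays at or below its upper limit and is not eventually constant. Take the times at which it climbs to that limit.

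For such an $s$, let $t$ be the first later time with $W(t)<0$. Then $W(t-1)=0$ and $d(t)=-1$. Also $S(t-2)\ge S(r)$ for $r_0\le r\le t-2$. By (\ref{abel}) and a second summation by parts,
\begin{align*}
d(t)H(t)&=\sum_{k\ge1}a_kW(t-1-k)\\
&=\sum_{k\ge1}(a_k-a_{k+1})\big(S(t-2)-S(t-2-k)\big)+o(1),
\end{align*}
where the error comes from negative times. The terms with $t-2-k\ge r_0$ are nonnegative. In the remaining terms the differences of $S$ are bounded below, and the total weight tends to zero. Hence $d(t)H(t)\ge-o(1)$, contrary to (\ref{margin}).

\smallskip{\it Step 2: eventually all defects are long.} Discard finitely many defects, so that the remaining ones $t_1<t_2<\cdots$ alternate in sign. Put $g_i=t_{i+1}-t_i$ and
\[
\Phi_i(g)=\sum_{j=0}^{i-1}(-1)^jc_{g+t_i-t_{i-j}}\qquad(g\ge1).
\]
As $i\to\infty$, uniformly for $1\le g\le g_i$,
\begin{equation}
d(t_i)H(t_i+g)=\Phi_i(g)+o(1).\label{phi}
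\end{equation}
Both $\Phi_i(g)$ and $\Phi_i(g)-\Phi_i(g+1)$ are alternating sums with decreasing terms. Therefore
\begin{equation}
\Phi_i(g)\le c_1,\qquad\Phi_i(g)-\Phi_i(g+1)\ge a_g-a_{g+1}>0.\label{alt}
\end{equation}
If $t_{i+1}$ is short, then (\ref{def}) and (\ref{phi}) give $c_0+c_1\le2\Phi_i(g_i)+o(1)\le2c_1+o(1)$. This is false for large $i$.

\smallskip{\it Step 3: eventually $g_i=3$.} Take $i$ large, and assume by symmetry that $d(t_i)=1$. Then $u(t_i-1)=u(t_i)=1$, and $u$ continues $-1,-1,1,1,\ldots$ until the next defect. That defect is long and negative, so it directly follows two values $-1$. Hence $g_i\equiv3\pmod4$.

Suppose $g_i\ge7$. At $t=t_i+3$ we have $u(t-2)=u(t-1)=-1$ and $u(t)=1$. So (\ref{id}), (\ref{rule}) and (\ref{phi}) give $\Phi_i(3)\le\tau+o(1)$. On the other hand, (\ref{margin}) at $t_{i+1}$ gives $\Phi_i(g_i)\ge\tau-o(1)$. By (\ref{alt}),
\[
0<a_3-a_4\le\Phi_i(3)-\Phi_i(g_i)\le o(1),
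\]
which is impossible for large $i$. Thus long defects of alternating sign eventually occur every three rounds, and this is the 6-cycle. $\Box$

\medskip
Whether the 6-cycle occurs can be read from a random walk. The walk moves according to $A$, except that at a conformist it stays put with probability $\lambda$. Started at the rebel, it first returns to her at time $k+2$ with probability $m_k$. Let $P$ be the probability that the return time is congruent to 3, 4 or 5 modulo 6.

\medskip\noindent{\bf Corollary 1.} {\it In the undirected model with one extreme rebel, a stable 4-cycle always exists. Suppose further that $\lambda\ge1/2$.

(i) If $P<1/2$, every trajectory settles into the 4-cycle.

(ii) If $P>1/2$, a stable 6-cycle also exists. This is the case on every network when $\lambda\ge(1+\sqrt5)/4$.}

\medskip\noindent{\bf Proof.} For a sequence without defects, (\ref{id}) gives $u(t)F(t)=-c_0\pm c_1<0$, so Lemma 3 applies.

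Now let $u(1)=u(2)=u(3)=-1$ and $u(t+3)=-u(t)$. For $t=1,2$ we have $H(t)=\sum_i\nu_i\theta_i^t/(1+\theta_i^3)>0$, and hence $F(t)>0$. Directly from the definition of $F$,
\[
F(3)=2P-1=\sum_i\mu_i\frac{\theta_i^2+\theta_i-1}{1+\theta_i^3}.
\]
If this is negative, (\ref{rule}) excludes the 6-cycle, and Theorem 2 gives (i). If it is positive, Lemma 3 gives a stable 6-cycle. When $\lambda\ge(1+\sqrt5)/4$, all $\theta_i$ exceed $(\sqrt5-1)/2$, so every term of the sum is positive. $\Box$

\subsection{The case of low confidence}

When $\lambda<1/2$ the $\theta_i$ may be negative, and the monotonicity used in Theorem 2 is lost. We replace it by a quadratic estimate. Define
\[
\gamma(\theta)=\begin{cases}\dfrac{1-\theta^2}{(1+\theta^2)^2}-\dfrac{\theta}{1+\theta^2}&\text{if }0\le\theta<1,\\[3mm] \dfrac1{1-\theta}&\text{if }-1<\theta\le0.\end{cases}
\]

\medskip\noindent{\bf Lemma 4.} {\it If $0\le\lambda\le1/2$ and $2\lambda-1<\theta<1$, then $\gamma(\theta)>\dfrac{\lambda-\theta}{2(1-\lambda)^2}$.}

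\medskip\noindent{\bf Proof.} Put $r=1/(1-\lambda)\in[1,2]$. The right side equals $R=((1-\theta)r^2-r)/2$. The hypothesis gives $(1-\theta)r<2$, so $R<r/2<1/(1-\theta)$. This settles the case $\theta\le0$.

Let $\theta>0$. Since $R$ is convex in $r$, it is at most the larger of its values at $r=1$ and $r=2$, which are $-\theta/2$ and $1-2\theta$. Both are less than $\gamma(\theta)$, because
\begin{align*}
\gamma(\theta)+\frac\theta2&=\frac{1-\theta^2}{1+\theta^2}\Big(\frac1{1+\theta^2}-\frac\theta2\Big)>0,\\
\gamma(\theta)-(1-2\theta)&=\frac{\theta(1-\theta)^3+2\theta^5}{(1+\theta^2)^2}>0.\qquad\Box
\end{align*}

\medskip\noindent{\bf Theorem 3.} {\it In the undirected model with one extreme rebel, suppose $0\le\lambda\le1/2$ and the rebel lies on no triangle. Then every trajectory settles into the 4-cycle.}

\medskip\noindent{\bf Proof.} Fix a time $T$. Let $N_+$ and $N_-$ be the numbers of long and short defects up to $T$. We show that they are bounded independently of $T$.

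Let $d_T$ agree with $d$ up to time $T$ and vanish afterwards. For $|\theta|<1$ put $h_\theta(t)=\sum_{k\ge0}\theta^kd_T(t-k)$, and let $\|\cdot\|$ be the norm of $\ell^2(\mathbb Z)$. Summing a geometric series gives
\[
(1-\theta^2)\|h_\theta\|^2=\sum_{s,t\le T}\theta^{|s-t|}d(s)d(t).
\]
The left sides of (\ref{def}), over all defects up to $T$, add up to $\sum_{s,t\le T}c_{|s-t|}d(s)d(t)$. With $C=\sum_t\varepsilon(t)$ we therefore have
\begin{equation}
\sum_i\nu_i(1-\theta_i^2)\|h_{\theta_i}\|^2\le c_1(N_+-N_-)+C.\label{energy}
\end{equation}

Next we bound $\|h_\theta\|$ from below. Since $d_T(t)=h_\theta(t)-\theta h_\theta(t-1)$,
\begin{equation}
\|h_\theta\|^2\ge\frac{N_++N_-}{(1+|\theta|)^2}.\label{crude}
\end{equation}
We claim that also
\begin{equation}
\|h_\theta\|^2\ge\frac{N_+}{1+\theta^2}\quad(\theta\ge0),\qquad\|h_\theta\|^2\ge\frac{N_-}{1+\theta^2}\quad(\theta\le0).\label{fine}
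\end{equation}
Let $\theta\ge0$, and let $s+1,\ldots,s+k$ be a maximal interval of long defects up to $T$. These defects all have the same sign, so
\[
\pm k=h_\theta(s+k)+(1-\theta)\sum_{j=1}^{k-1}h_\theta(s+j)-\theta h_\theta(s).
\]
The squares of the coefficients on the right add up to at most $k(1+\theta^2)$. By the Cauchy--Schwarz inequality, $\sum_{j=0}^kh_\theta(s+j)^2\ge k/(1+\theta^2)$. The intervals $[s,s+k]$ are disjoint by maximality, so adding over them proves the first claim. On an interval of short defects the signs alternate. Hence the same argument, applied to $(-1)^td_T(t)$ and $-\theta$, proves the second claim.

Suppose $c_1\ge0$. In (\ref{energy}), drop the term $-c_1N_-$. Use (\ref{fine}) when $\theta_i\ge0$ and (\ref{crude}) when $\theta_i<0$. Since $c_1=\sum_i\nu_i\theta_i$, and
\[
\frac1{1+\theta^2}\Big(\frac{1-\theta^2}{(1-\theta)^2}-\theta\Big)=\frac1{1-\theta},
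\]
we obtain $N_+\sum_i\mu_i\gamma(\theta_i)\le C$. By Lemmas 4 and 1,
\[
\sum_i\mu_i\gamma(\theta_i)>\frac{\lambda m_0-m_1}{2(1-\lambda)^2}=0.
\]
So $N_+$ is bounded.

Suppose $c_1<0$. Exchanging the roles of long and short defects gives $N_-\sum_i\mu_i\gamma(-\theta_i)\le C$. The case $\lambda=0$ of Lemma 4 says that $\gamma(-\theta)>\theta/2$ on $(-1,1)$. Hence the sum exceeds $m_1/2\ge0$, and $N_-$ is bounded.

In both cases the right side of (\ref{energy}) is bounded above. By (\ref{crude}), so is $N_++N_-$. $\Box$

\medskip
A single triangle through the rebel is enough to change the answer.

\medskip\noindent{\bf Theorem 4.} {\it In the undirected model with one extreme rebel, suppose $0<\lambda<1/2$ and the rebel lies on a triangle of $G$. Then for every integer $k\ge1$ there are positive weights on the edges of $G$ that admit a stable cycle of least period $8k+6$.}

\medskip\noindent{\bf Proof.} Put $g=4k+3$ and $\eta=1-2\lambda\in(0,1)$. Let $u(1),\ldots,u(g)$ consist of $k$ copies of $-1,-1,1,1$ followed by $-1,-1,-1$, and extend by $u(t+g)=-u(t)$. The defects of $u$ are the multiples of $g$, with $d(jg)=(-1)^j$. So its least period is $2g$, and
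\[
H(t)=\sum_i\nu_i\frac{\theta_i^t}{1+\theta_i^g}\qquad(1\le t\le g).
\]
By Lemma 3, it suffices to find weights with $u(t)F(t)<0$ for $1\le t\le g$.

First let $G$ be the triangle on $0,1,2$, with weights $w_{12}=1$, $w_{01}=\delta p$ and $w_{02}=\delta(1-p)$, where $1/2<p<1$. Then $\alpha=(p,1-p)^\top$. As $\delta\to0$,
\[
Q\to\begin{pmatrix}\lambda&1-\lambda\\1-\lambda&\lambda\end{pmatrix},\qquad\frac{\beta}{\delta(1-\lambda)}\to\alpha.
\]
The limit matrix has simple eigenvalues $1$ and $-\eta$, with eigenvectors $(1,1)^\top$ and $(1,-1)^\top$. Hence
\[
\theta_1\to1,\qquad\theta_2\to-\eta,\qquad\frac{\nu_1}{\nu_2}\to B=\frac{1+\eta^2}{2(2p-1)^2}.
\]
Every value $B>1$ is obtained for some $p$. Choose $p$ so that $B=1+\eta+2\eta^{g-2}/(1-\eta^g)$. By (\ref{id}), for $1\le t\le g$,
\[
\frac{F(t)}{\nu_2}\to(B+1)u(t-2)-(B-\eta)u(t-1)+B+\frac{2(-\eta)^t}{1-\eta^g}.
\]
Put $q_t=(\eta^t-\eta^{g-2})/(1-\eta^g)$. The limits are as follows.
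\[
\begin{array}{l|r|r|r|l}
t&u(t-2)&u(t-1)&u(t)&\lim F(t)/\nu_2\\ \hline
t\equiv1\pmod4&1&1&-1&2(1+\eta-q_t)\\
t\equiv2\pmod4&1&-1&-1&3B+1-\eta+2\eta^t/(1-\eta^g)\\
t\equiv3\pmod4,\ t<g&-1&-1&1&-2q_t\\
t\equiv0\pmod4&-1&1&1&2(q_t-1)\\
t=g&-1&-1&-1&-2q_g
\end{array}
\]
We have $q_t<1$ for all these $t$, $q_t>0$ for $t\le g-4$, and $q_g<0$. So in every row the limit has the sign opposite to $u(t)$. Fix $\delta$ small enough that $u(t)F(t)<0$ for all $t$.

For a general $G$, keep these weights on a triangle through the rebel, and give all other edges a weight $\delta'\to0$. In the limit, the three players of the triangle listen only to each other, while every other player listens to all her neighbors equally. Every player still has a path to the rebel, so the limit of $Q$ has spectral radius less than 1. The limiting memory weights are those of the triangle. The expression
\[
F(t)=\alpha^\top(I-Q^{2g})^{-1}\sum_{j=0}^{2g-1}Q^j\beta\,u(t-2-j)
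\]
is continuous at this limit. Hence the strict inequalities persist for small $\delta'>0$. $\Box$

\medskip\noindent{\bf Corollary 2.} {\it In the undirected model with one extreme rebel, fix $G$, the position of the rebel,and $\lambda\in(0,1)$. The following statements are equivalent.

(i) Either $\lambda\ge1/2$ or the rebel lies on no triangle.

(ii) For all edge weights, every trajectory settles into the 4-cycle or the 6-cycle.

(iii) The least periods of stable cycles are bounded over all choices of edge weights.}

\medskip\noindent{\bf Proof.} Theorems 2 and 3 show that (i) implies (ii), Lemma 3 that (ii) implies (iii), and Theorem 4 that (iii) implies (i). $\Box$

\subsection{Further discussions}

Theorems 1 and 2 remain true when the conformists have individual confidence levels $\lambda_j\in[\lambda,1)$. Put $\Lambda=\operatorname{diag}(\lambda_j)$, $Q=\Lambda+(I-\Lambda)A'$ and $\beta_j=(1-\lambda_j)A_{j0}$. Then $Q$ is self-adjoint for the weights $w_j/(1-\lambda_j)$, and in this inner product $\langle\beta,z\rangle=w_0\alpha^\top z$. Also $(Q-\lambda I)/(1-\lambda)$ is a proper principal submatrix of an irreducible stochastic matrix. So the first two assertions of Lemma 1 still hold, and the two proofs need nothing else.

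Neither the symmetry of the weights nor the restriction to one rebel can simply be dropped. No tie occurs in either of the next two examples.

\medskip\noindent{\bf Example 1 (a directed network).} Take $\lambda=0$ and $n=79$. Conformist $j$ listens only to player $j-1$. The rebel puts weight $p_k/32$ on player $10k-1$, where
\[
(p_1,\ldots,p_8)=(2,3,7,5,3,6,1,5).
\]
The network is strongly connected, and it has no triangle even when directions are ignored. The rule is $u(t)=-\operatorname{sgn}\sum_kp_ku(t-10k)$.

Let $u(t)=-1$ exactly when $t\equiv0,1,2,4\pmod9$. For $t=0,\ldots,8$, the sum of the $p_k$ with $u(t-10k)=-1$ equals
\[
9,\ 13,\ 6,\ 17,\ 15,\ 17,\ 17,\ 17,\ 17.
\]
It exceeds 16 exactly when $u(t)=1$. So this is a trajectory of period 9, and every player has time average $5/9$.

\medskip\noindent{\bf Example 2 (two rebels).} Take $\lambda=1/2$, three conformists $1,2,3$, and two nonadjacent extreme rebels with centered opinions $u_1$ and $u_2$. Conformists 1 and 2 are joined to each other with weight 64, and each of them is joined to each rebel with weight 8. Conformist 3 is joined to the first rebel with weight 1 and to the second with weight 2. When $z_1=z_2$, the rules read
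\begin{gather*}
z_1(t+1)=\frac{9z_1(t)}{10}+\frac{u_1(t)+u_2(t)}{20},\qquad z_3(t+1)=\frac{z_3(t)}2+\frac{u_1(t)+2u_2(t)}6,\\
u_i(t+1)=-\operatorname{sgn}\big(16z_1(t)+i\,z_3(t)\big)\qquad(i=1,2).
\end{gather*}
Substitution verifies the following trajectory of period 5.
\[
\begin{array}{c|rrrrr}
t&0&1&2&3&4\\ \hline
u_1&1&1&1&-1&-1\\
u_2&1&1&-1&-1&-1\\
40951\,z_1&-5149&-539&3610&3249&-1171\\
93\,z_3&-67&13&53&11&-41
\end{array}
\]
The two rebels have time averages $3/5$ and $2/5$, and conformist 3 has time average $7/15$.

\section{Conclusions}

One extreme rebel in a connected undirected society produces only cycles of length four or six, provided $\lambda\ge1/2$ or she lies on no triangle. For $\lambda>0$, this is exactly the condition under which the periods stay bounded over all edge weights. If $\lambda\ge1/4$ or she lies on no triangle, the doctrine of the mean also survives on average, although she never holds a moderate opinion herself.

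Three questions remain open when the rebel lies on a triangle. We do not know whether a time average can differ from 0.5 when $\lambda<1/4$; the long cycles of Theorem 4 all have average 0.5. We do not know whether the rebel's opinions must become periodic when $\lambda<1/2$. We also have not determined which graphs admit long cycles at the endpoint $\lambda=0$. A further direction is to let the rebel put some weight on her own last opinion, which changes the form of the memory weights in Lemma 1.

\end{document}
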